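# Sharp Sensitivity Bounds for Granger Mediation Analysis of Linear Time Series under Dynamic Confounding and Feedback

Claude

*Autonomous unpublished manuscript*

SUMMARY: Granger-type analyses are given a causal reading by assuming that unmeasured confounders are absent or have no memory. We determine what can be learned when only the strength of confounding is limited. The setting is a stationary linear system with feedback, unrestricted lags and a known causal order within each time point. The errors of the mediator and outcome equations may be dependent at all leads and lags, with coherence at most $\rho$. For any number of mediators and outcomes, we obtain in closed form the identified set of the cumulative mediator effect with discount factor $r$. Its size is governed by one Jacobi elliptic function of $\rho$ and $r$, the same in every dimension. This gives sharp bounds on discounted indirect and feedback effects, and the least confounding that explains either away. To first order in $\rho$, the standardized worst-case bias grows only logarithmically in the horizon $1/(1-r)$. Beyond an exact finite horizon, however, the data place no restriction on the effect. For one mediator and one outcome, we also show that exactly the same effects at lags $0,\dots,h$ are generated by an explicit family of confounding patterns with $h+1$ parameters as by all patterns.

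## 1. Introduction

Mediation analysis of time series asks how much of the effect of a stimulus on an outcome series passes through a mediator series. In a functional magnetic resonance imaging (fMRI) experiment, the stimulus is randomized, and the mediator and outcome are activities of brain regions. Randomization does not protect the relation between the regions. Arousal, respiration or an unrecorded region can drive both. If such a driver reaches them with different delays, it produces Granger causality (Granger, 1969) without any causal effect. Eichler and Didelez (2010) discuss the gap between these two notions.

Zhao and Luo (2017) introduced Granger mediation analysis (GMA), which joins a mediation model to a vector autoregression. GMA allows feedback from the outcome to the mediator, and it allows an unmeasured confounder, summarized by an error correlation $\delta$. They showed that one participant's data do not identify $\delta$, and they either varied it in a sensitivity analysis or assumed it common to all participants. Both approaches require a confounder that is independent over time and enters only the current errors. Physiological drivers are typically persistent and act with delays. The sensitivity parameter then becomes a whole function of frequency, and lagged confounding competes with feedback to explain the same cross-correlations. How much of the causal conclusion survives?

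For independent observations, the analogous question has well-known answers. Cornfield et al. (1959) asked how strong a confounder must be to explain an association. Imai, Keele and Yamamoto (2010) expressed the linear mediation effect in terms of the error correlation, and Cinelli and Hazlett (2020) gave robustness values for regression.

For time series, hidden confounding has been handled by adding structure that restores point identification. Examples are non-Gaussian noise (Geiger et al., 2015), instruments (Thams et al., 2022), and conditions on the lag graph (Hochsprung, Runge and Gerhardus, 2025). Closest to our aim, Alexandre and Finc (2026) assign a robustness value to each Granger edge by searching over twenty types of simulated driver. As they note, this bounds the required confounding from above, since an untried driver may need less. To certify an effect one needs a bound that holds for every driver.

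We give such a bound for stationary linear systems with a known order within each time point, and we prove that it is attained. The only restriction on the dependence between the two error processes is that their coherence is at most $\rho$. The classical bias factor $\rho/\sqrt{1-\rho^2}$ is then replaced, for effects discounted by $r$, with

$$\operatorname{sc}\!\left(\frac{2K(r)}{\pi}\operatorname{artanh}\rho\,;\ \sqrt{1-r^2}\right),$$

where sc is a Jacobi elliptic function and $K$ is the complete elliptic integral. From the first pole of this expression onward, every value of the effect is compatible with the data. To our knowledge, these are the first sharp bounds under a coherence restriction that allow both feedback and arbitrary confounder dynamics.

Several ingredients come from other fields. The quantity $\sqrt{1-\rho^2}$ corresponds to the coprime factor stability margin in control theory, which Glover and McFarlane (1989) optimized for a fully specified plant. Here both directions of the loop are unknown. Our extremal model is a theta-function spectral factorization of the kind found by Its, Jin and Korepin (2005) for spin chains. The main new step is to prove that it is extremal, in every dimension. For this we use the elliptical numerical range of an involution (Tso and Wu, 1999), and a supporting half-plane argument like those of Delyon and Delyon (1999) and Agler, Lykova and Young (2024).

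Section 2 states the model and the results. Section 3 gives a numerical example, and Section 4 discusses limitations. All proofs are in the supplementary Section A.

## 2. Model

### 2.1 *A mediation model with dynamic confounding*

Let $Z_t$ be a scalar treatment, $M_t\in\mathbb R^{d_1}$ the mediators and $R_t\in\mathbb R^{d_2}$ the outcomes. All series are centered. Put $Y_t=(M_t^\top,R_t^\top)^\top$ and $d=d_1+d_2$.

A *filter* is a matrix power series with real coefficients that is bounded on the open unit disc. It is *invertible* if its inverse is also a filter. With $L$ the lag operator, the model is

$$\begin{aligned}
W_{11}(L)M_t+W_{12}(L)R_t&=D_1(L)Z_t+E_{1t},\\
W_{21}(L)M_t+W_{22}(L)R_t&=D_2(L)Z_t+E_{2t},
\end{aligned}\tag{1}$$

or $W(L)Y_t=D(L)Z_t+E_t$. The block $W_{12}$ carries feedback. A single subscript on a matrix denotes a block row.

We regard spectral densities as functions on $|z|=1$, scaled so that unit white noise has density $I$. A filter $W$ turns a density $S$ into $WSW^*$. Define

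$$\operatorname{coh}(S)=\operatorname*{ess\,sup}_{|z|=1}\big\|S_{11}^{-1/2}S_{12}S_{22}^{-1/2}\big\|,$$

with the operator norm. For the error density $S_E$, this is the supremum of the correlations between linear combinations of $\{E_{1t}\}$ and linear combinations of $\{E_{2t}\}$.

For example, suppose that each scalar error is a filtered version of a hidden process plus private noise. If the hidden process supplies at most fractions $f_1$ and $f_2$ of the two error spectra at every frequency, then $\operatorname{coh}(S_E)\le\sqrt{f_1f_2}$ by the Cauchy–Schwarz inequality. Its dimension, memory and delays are irrelevant.

The lagged form of GMA, equations (5) and (6) of Zhao and Luo (2017), has $d_1=d_2=1$, polynomial filters and white errors. There $\operatorname{coh}(S_E)=|\delta|$.

### 2.2 *Assumptions and causal interpretation*

Fix $0\le\rho<1$. We assume the following.

(A1) The equations in (1) are structural: an intervention on one block leaves the other block and its errors unchanged. Both $W$ and $D$ are filters, and $W$ is invertible.

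(A2) Feedback takes at least one time step, so $W_{12}(0)=0$.

(A3) The process $Z$ is stationary and independent of $E$. Its spectral density is bounded and is not zero almost everywhere.

(A4) The process $E$ is stationary, and the eigenvalues of $S_E$ are bounded away from zero and infinity.

(A5) $\operatorname{coh}(S_E)\le\rho$.

For polynomial $W$, invertibility is the usual stationarity condition. We assume neither normality nor a finite lag order.

The effect of the mediators on the outcomes is described by

$$B(z)=-W_{22}(z)^{-1}W_{21}(z).$$

Its Taylor coefficient $B_j$ at zero is the effect of $M_t$ on $R_{t+j}$, with the treatment and all other mediator values held fixed.

For $0<r<1$, the value $B(r)$ is the *discounted cumulative effect*. To see this, add any bounded input to the mediator equations from time zero onward. Let $y_M$ and $y_R$ be the resulting changes in $M_t$ and $R_t$, summed with weights $r^t$. These sums converge by (A1), and $W_{21}(r)y_M+W_{22}(r)y_R=0$. Hence $y_R=B(r)y_M$ whenever $W_{22}(r)$ is nonsingular. In macroeconomics such a ratio is called a present-value multiplier (Mountford and Uhlig, 2009). We call $1/(1-r)$ its horizon.

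The reduced form of (1) is

$$Y_t=T(L)Z_t+V_t,\qquad T=W^{-1}D,\quad V_t=W(L)^{-1}E_t .$$

The blocks $T_M$ and $T_R$ of $T$ are the total effects of a unit treatment pulse. The natural indirect and direct effects have generating functions

$$\mathrm{IE}(z)=B(z)T_M(z),\qquad \mathrm{DE}(z)=T_R(z)-\mathrm{IE}(z).$$

A model is *compatible* if it satisfies (A1)–(A5) and generates the observed law of $(Z,Y)$. We suppose that one exists. The *identified set* of a quantity consists of its values over the compatible models in which it is defined.

### 2.3 *Method*

We use the spectral factorization theorem (Wiener and Masani, 1957) in the following form. If the spectral density $S$ of a real process has eigenvalues bounded away from zero and infinity, then $S=QQ^*$ for a unique invertible filter $Q$ such that $Q(0)$ is lower triangular with positive diagonal. We call $Q$ the *canonical factor* of $S$.

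Let $\Pi$ be the inverse of the canonical factor of $S_V$. This is the filter that an analyst would report if confounding were ignored. If $V$ is an autoregression with coefficients $\Phi_j$, then $\Pi(z)=C^{-1}(I-\sum_j\Phi_jz^j)$, where $C$ is the lower Cholesky factor of the innovation covariance.

Let $\mathcal Q_\rho$ be the set of invertible $d\times d$ filters with $Q_{12}(0)=0$ and $\operatorname{coh}(QQ^*)\le\rho$.

LEMMA 1: *The filters $T$ and $\Pi$ are identified. A filter $W$ belongs to a compatible model if and only if $W=Q\Pi$ for some $Q\in\mathcal Q_\rho$.*

The set $\mathcal Q_\rho$ is infinite dimensional and nonconvex, but it does not depend on the data. To describe its range, put

$$r'=\sqrt{1-r^2},\qquad K(r)=\int_0^{\pi/2}\frac{d\theta}{\sqrt{1-r^2\sin^2\theta}},\qquad \mu(r)=\frac{\pi K(r')}{2K(r)},\qquad \tau=\operatorname{artanh}\rho .$$

The function $\mu$ is the Grötzsch modulus, which decreases from $\infty$ to $0$ on $(0,1)$. For $\tau<\mu(r)$, define

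$$\Lambda=\Lambda(\rho,r)=\operatorname{sc}\big(2K(r)\tau/\pi;\,r'\big).\tag{2}$$

Here $\operatorname{sc}=\operatorname{sn}/\operatorname{cn}$, and the second argument is the modulus.

THEOREM 1: *Assume (A1)–(A5), and let $0<r<1$.*

*(a) If $\tau<\mu(r)$, the identified set of $B(r)$ consists exactly of the real $d_2\times d_1$ matrices $B$ such that*

$$\big\|\{\Pi_{21}(r)+\Pi_{22}(r)B\}x\big\|\le\Lambda\,\big\|\{\Pi_{11}(r)+\Pi_{12}(r)B\}x\big\|\quad\text{for all }x\in\mathbb R^{d_1}.\tag{3}$$

*(b) If $\tau\ge\mu(r)$, the identified set contains every real $d_2\times d_1$ matrix.*

*(c) If $\tau<\mu(r)$ and $\Pi_{22}^*\Pi_{22}-\Lambda^2\Pi_{12}^*\Pi_{12}$ is positive definite throughout $|z|\le r$, then in every compatible model $B(r)$ is defined and equals the convergent series $\sum_jB_jr^j$.*

As $r\to0$, $\Lambda$ tends to $\rho/\sqrt{1-\rho^2}$, the factor in Imai et al. (2010). White errors force $Q$ to be constant, and so give this same factor at every $r$. The difference between it and (2) is the exact cost of leaving the confounder's dynamics unspecified.

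The necessity of (3) rests on an inequality for analytic matrix functions. The numerical range of a matrix $X$ is $\{v^*Xv:\|v\|=1\}$. For $\tau>0$, let $\mathcal E_\tau$ be the closed elliptical region with foci $\pm1$ and semi-axes $\cosh\tau$ and $\sinh\tau$.

THEOREM 2: *Let $d\ge2$, $0<r<1$ and $0<\tau<\mu(r)$. Let $X$ be an analytic $d\times d$ matrix function on the unit disc whose numerical range lies in $\mathcal E_\tau$ at every point. If unit vectors $\xi,\eta\in\mathbb C^d$ satisfy $X(0)\xi=\xi$ and $X(r)\eta=-\eta$, then*

$$|\xi^*\eta|\le\operatorname{sn}\big(2K(r)\tau/\pi;\,r'\big).$$

We next apply Theorem 1 to the indirect effect. In the following statement, all blocks of $\Pi$ are evaluated at $r$.

COROLLARY 1: *Assume (A1)–(A5), $0<r<1$ and $m=T_M(r)\neq0$.*

*(a) If $\tau<\mu(r)$ and $\Pi_{22}^\top\Pi_{22}-\Lambda^2\Pi_{12}^\top\Pi_{12}$ is positive definite, the identified set of $\mathrm{IE}(r)$ is the ellipsoid*

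$$\big\{y:\ \|\Pi_{21}m+\Pi_{22}y\|\le\Lambda\|\Pi_{11}m+\Pi_{12}y\|\big\}.\tag{4}$$

*(b) Define $\varphi\in[0,\pi/2]$ by $\tan\varphi=\|\Pi_{21}m\|/\|\Pi_{11}m\|$. The infimum of the coherence bounds under which $\mathrm{IE}(r)=0$ is compatible with the data is*

$$\rho_*(r)=\tanh\left\{\frac{\pi}{2K(r)}\int_0^{\varphi}\frac{d\theta}{\sqrt{1-(1-r^2)\sin^2\theta}}\right\}.\tag{5}$$

Thus no confounder with coherence below (5) can remove the indirect effect, whatever its dynamics. The dependence on the horizon is as follows.

COROLLARY 2: *Assume (A1)–(A5) with $\rho>0$.*

*(a) For fixed $r$, $\Lambda=2K(r)\rho/\pi+O(\rho^3)$ as $\rho\to0$. As $r\to1$, $2K(r)/\pi=\pi^{-1}\log\{8/(1-r)\}+o(1)$.*

*(b) Let $\mu(r_\rho)=\tau$. The effect $B(r)$ is unrestricted for all $r_\rho\le r<1$, and $1/(1-r_\rho)\sim\frac18\exp\{\pi^2/(2\rho)\}$ as $\rho\to0$.*

*(c) If $\Pi$ is continuous on the closed disc, every real $d_2\times d_1$ matrix is the long-run effect $B(1)$ of a compatible model with $W$ continuous on the closed disc.*

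We now turn to effects at individual lags, with $d_1=d_2=1$. Let $\gamma$ be a measurable function on the circle with $\gamma(\bar z)=\overline{\gamma(z)}$ and $\|\gamma\|_\infty<1$. Write $Q_\gamma$ for the canonical factor of

$$\Gamma_\gamma=\begin{pmatrix}1&\bar\gamma\\ \gamma&1\end{pmatrix}.$$

THEOREM 3: *Assume (A1)–(A5) with $d_1=d_2=1$, and let $h\ge0$. The identified set of $(B_0,\dots,B_h)$ is exactly the set of values produced by the models $W=Q_\gamma\Pi$ with*

$$\gamma(z)=\delta\,\frac{p(z)}{|p(z)|},\tag{6}$$

*where $0\le\delta\le\rho$ and $p$ is a nonzero real polynomial of degree at most $h$.*

The scale of $p$ is irrelevant, so (6) has $h+1$ parameters. Sharp bounds on any function of $(B_0,\dots,B_h)$, including the indirect effect at lag $h$, therefore reduce to a search in dimension $h+1$. For $h=0$ the function $\gamma$ is constant. The sensitivity analysis of GMA is thus complete for the instantaneous effect, and one more parameter suffices for each additional lag.

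### 2.4 *Extension to feedback effects, networks and two-level data*

2.4.1 *Feedback and networks.* Divide the series into a target group, labeled $0$, the series that precede it within a time point, labeled $-$, and those that follow it, labeled $+$. One of the last two groups may be empty.

Replace (A2) by the requirement that $W(0)$ is block lower triangular in the order $(-,0,+)$. Let (A5) bound the coherence between $E_0$ and $(E_-,E_+)$. The direct effects on the target group are

$$B^{(0)}(z)=-W_{00}(z)^{-1}\big(W_{0-}(z),\,W_{0+}(z)\big).$$

THEOREM 4: *Assume (A1)–(A5), so modified, and let $0<r<1$. If $\tau<\mu(r)$, a real matrix $B$ is in the identified set of $B^{(0)}(r)$ if and only if*

$$\|\Pi_0(r)y\|^2\le\Lambda^2\big\{\|\Pi_-(r)y\|^2+r^2\|\Pi_+(r)y\|^2\big\}$$

*for all $x=(x_-,x_+)$, where $y=(x_-,Bx,x_+)$. If $\tau\ge\mu(r)$, the effect is unrestricted.*

For two scalar series, take the mediator as the target. When $\tau<\mu(r)$, zero discounted feedback from $R$ to $M$ is compatible with the data exactly when

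$$|\Pi_{12}(r)|\le r\,\Lambda(\rho,r)\,|\Pi_{22}(r)|.\tag{7}$$

Granger noncausality between the residual series is the statement $\Pi_{12}\equiv0$. Inequality (7) is therefore a sharp Cornfield-type condition for Granger causality. If it fails at any such $r$, confounding of coherence at most $\rho$ cannot account for the observed feedback. Theorems 1, 3 and 4 involve only $\Pi$, so they also apply when there is no treatment series.

2.4.2 *Two-level data.* Suppose that each of $N$ participants follows a separate model satisfying (A1)–(A5), with no restriction linking the models. Compatible models can then be chosen separately for each participant. Hence the identified set of $N^{-1}\sum_i\mathrm{IE}_i(r)$ is the Minkowski average of the individual sets.

For one outcome, under the conditions of Corollary 1(a), each set (4) is the interval between the roots of a quadratic. The sharp group bounds are the averages of the lower and upper roots. Participants need not share an error correlation or a lag pattern.

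### 2.5 *Inference*

The sets (3) and (4) depend on the observed law only through $\Pi(r)$ and $T_M(r)$. When the reduced form is a finite autoregression with treatment lags, these are smooth functions of its parameters. Given a confidence region for those parameters, the union of the corresponding identified sets covers the true identified set with at least the same probability.

## 3. Numerical Example

Let the residual series be $V_{1t}=e_{1t}$ and $V_{2t}=0.5e_{1t}+e_{2t}$, where $e_t$ is unit white noise. Then (3) becomes $|B(r)-0.5|\le\Lambda$. We take $\rho=0.37$, the magnitude of the error correlation estimated in the fMRI study of Zhao and Luo (2017). This value only sets a scale; we do not reanalyze their data.

Table 1: Identified sets for $B(r)$ with $\rho=0.37$.

| Errors | $r$ | Bias factor | Identified set |
|---|---|---|---|
| White | any | 0.398 | $[0.102,\ 0.898]$ |
| Arbitrary dynamics | 0.9 | 0.625 | $[-0.125,\ 1.125]$ |
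| Arbitrary dynamics | 0.99 | 1.090 | $[-0.590,\ 1.590]$ |

An analysis with white errors certifies a positive effect at every horizon. Dynamic confounding of the same strength can reverse the sign at a horizon of ten scans.

## 4. Discussion

A single coherence bound is enough for an exact sensitivity analysis of discounted effects in linear time series with feedback. Weak confounding leaves informative bounds over very long horizons, although it leaves none on the undiscounted long-run effect.

The results have limits. They require linearity, stationarity and a known order within each time point. They do not treat measurement noise or undersampling separately. As in GMA, stability is required of the whole system and not of each equation in isolation. Under that extra requirement, or with a fixed structural lag order, our bounds remain valid but need not be sharp. Theorem 3 concerns one mediator and one outcome, and the search it leaves need not be convex. Finally, $\rho$ must come from subject knowledge: by Lemma 1, the data are always compatible with $\rho=0$.

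# Supplementary Materials

## A Theory and Proof

### A.1 Proof of Lemma 1

*Proof.* By (A3), the cross-spectral density of $Y$ and $Z$ is $TS_Z$. This determines $T$ on a subset of the circle of positive measure. Since $T$ is bounded and analytic, it is determined everywhere. Hence $V=Y-T(L)Z$, its density and $\Pi$ are identified.

For a compatible model, put $Q=W\Pi^{-1}$. Then $S_E=WS_VW^*=QQ^*$, and $Q(0)$ is block lower triangular. So $Q\in\mathcal Q_\rho$.

Conversely, given $Q\in\mathcal Q_\rho$, put $W=Q\Pi$, $D=WT$ and $E=W(L)V$. This model satisfies (A1)–(A5) and reproduces the observed process itself. □

### A.2 The extremal model

Fix $0<r<1$. Write $K=K(r)$, $K'=K(r')$, $\mu=\mu(r)$ and $q=e^{-2\mu}$. Then $q$ is the nome of the modulus $r$. The facts about elliptic and theta functions used below are in Whittaker and Watson (1927, Chapters XXI–XXII).

We need the classical conformal map $x(z)$ from the unit disc onto the interior of $\mathcal E_\mu=\{\cosh u:|\operatorname{Re}u|\le\mu\}$. It is defined by

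$$x=\cos w,\qquad z=r\operatorname{sn}^2(Kw/\pi;\,r).$$

These two functions map the rectangle $0<\operatorname{Re}w<\pi$, $0<\operatorname{Im}w<\mu$ conformally onto a half ellipse and a half disc, and reflection completes the map. It has real Taylor coefficients, extends analytically across the circle, and satisfies

$$x(0)=1,\qquad x(r)=-1.$$

With all sums over the integers, define

$$\begin{aligned}
\vartheta_1(u)&=\sum(-1)^mq^{m^2+m}e^{(m+1/2)u},&\vartheta_2(u)&=\sum q^{m^2+m}e^{(m+1/2)u},\\
\vartheta_3(u)&=\sum q^{n^2}e^{nu},&\vartheta_4(u)&=\sum(-1)^nq^{n^2}e^{nu}.
\end{aligned}$$

At $u=2iv$, these equal $iq^{-1/4}\theta_1(v)$, $q^{-1/4}\theta_2(v)$, $\theta_3(v)$ and $\theta_4(v)$ in standard notation. The zeros of $\vartheta_1$ are simple and form the lattice $4\mu\mathbb Z+2\pi i\mathbb Z$. The series give

$$\vartheta_4(2\mu)=0,\qquad \vartheta_2(a\pm2\mu)=q^{-1/2}e^{\pm a/2}\vartheta_3(a).\tag{8}$$

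The formula $\operatorname{sc}(2Kv/\pi;r)=\theta_3(0)\theta_1(v)/\{\theta_4(0)\theta_2(v)\}$ and Jacobi's transformation $\operatorname{sc}(iy;r)=i\operatorname{sn}(y;r')$ give

$$\frac{\vartheta_1(2\sigma)\vartheta_3(0)}{\vartheta_2(2\sigma)\vartheta_4(0)}=\operatorname{sn}(2K\sigma/\pi;\,r')=:\sin\Theta(\sigma).\tag{9}$$

As $\sigma$ increases from $0$ to $\mu$, the angle $\Theta(\sigma)$ increases continuously from $0$ to $\pi/2$. For $\tau<\mu$ we have $\Lambda=\tan\Theta(\tau)$.

**Lemma A.1.** *For $0<\sigma\le\mu$ there is a $2\times2$ filter $G=(g_1,g_2)$, analytic and nonsingular on the closed disc, whose columns have the following properties.*

*(i) The absolute cosine of the angle between $g_1(0)$ and $g_2(r)$ is $\sin\Theta(\sigma)$.*

*(ii) Let $|z|=1$ and $x(z)=\cosh u$ with $\operatorname{Re}u=\mu$. Then the vectors*

$$n_\pm=\cosh(u/2)\,g_1(z)\pm\sinh(u/2)\,g_2(z)$$

*are orthogonal, and $\|n_+\|=e^\sigma\|n_-\|$.*

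*(iii) On the circle, $|g_1^*g_2|=\tanh\sigma\,\|g_1\|\,\|g_2\|$.*

*Proof.* Put

$$f(u)=\sum_j(-1)^jq^{2j^2+j}e^{(2j+1/2)u}.$$

This function is entire, is real on the real axis, and satisfies $f(u+\pi i)=if(u)$. In the double series for $f(a)f(b)$, with indices $j$ and $l$, substitute $m=j+l$ and $n=j-l$. This gives

$$f(a)f(b)=\sum_{m\equiv n\ (\mathrm{mod}\ 2)}(-1)^nq^{m^2+m+n^2}e^{(m+1/2)(a+b)+n(a-b)}.$$

The substitution $(m,n)\mapsto(-m-1,-n)$ shows that $f(-a)f(-b)$ is the same sum over $m\not\equiv n$. Therefore

$$\begin{aligned}
f(a)f(b)+f(-a)f(-b)&=\vartheta_2(a+b)\,\vartheta_4(a-b),\\
f(a)f(b)-f(-a)f(-b)&=\vartheta_1(a+b)\,\vartheta_3(a-b).
\end{aligned}\tag{10}$$

Define $n(u)=\big(f(\sigma+u),\,f(-\sigma-u)\big)^\top$ and

$$g_1=\frac{n(u)+n(-u)}{2\cosh(u/2)},\qquad g_2=\frac{n(u)-n(-u)}{2\sinh(u/2)}.$$

Since $n(u+2\pi i)=-n(u)$, each numerator vanishes wherever its denominator does. Both quotients are thus entire, even and $2\pi i$-periodic. They are therefore entire functions of $x=\cosh u$, and they are real for real $x$. Composing with $x(z)$ defines $G(z)$, and $n_\pm=n(\pm u)$.

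By (10),

$$-\sinh u\,\det G=\det\big(n(u),n(-u)\big)=\vartheta_1(2u)\,\vartheta_3(2\sigma).$$

In the strip $|\operatorname{Re}u|\le\mu$, the functions $\vartheta_1(2u)$ and $\sinh u$ have the same zeros, all simple. Also $\vartheta_3(2\sigma)>0$. So $G$ is nonsingular on the closed disc.

The points $z=0$ and $z=r$ correspond to $u=0$ and $u=\pi i$. Hence

$$g_1(0)=\big(f(\sigma),f(-\sigma)\big)^\top,\qquad g_2(r)=\big(f(\sigma),-f(-\sigma)\big)^\top .$$

Now (10) with $a=b=\sigma$, together with (9), proves (i).

For $u=\mu+i\phi$, the first identity in (10) gives

$$n_-^*n_+=\vartheta_2(2\sigma+2i\phi)\,\vartheta_4(2\mu),\qquad \|n_\pm\|^2=\vartheta_2(2\sigma\pm2\mu)\,\vartheta_4(2i\phi).$$

So (ii) follows from (8).

Finally, on the circle $g_1$ and $g_2$ are nonzero multiples of $n_++n_-$ and $n_+-n_-$. By (ii), the cosine between these is $(e^{2\sigma}-1)/(e^{2\sigma}+1)$, which proves (iii). □

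### A.3 Proof of Theorem 2

*Proof.* We may assume that $X$ is analytic on the closed disc. Otherwise, apply the result to $X(\lambda z)$ at the points $0$ and $r/\lambda$, and let $\lambda\uparrow1$.

Suppose that the inequality fails. Then $|\xi^*\eta|=\sin\Theta(\sigma)$ for some $\sigma\in(\tau,\mu]$. Take $G$ from Lemma A.1 for this $\sigma$.

*Step 1: reduction to dimension two.* By Lemma A.1(i), there is a linear isometry $P:\mathbb C^2\to\mathbb C^d$ that takes $g_1(0)$ to a multiple of $\xi$ and $g_2(r)$ to a multiple of $\eta$. Replace $X$ by $P^*XP$. Its numerical range still lies in $\mathcal E_\tau$, and

$$X(0)g_1(0)=g_1(0),\qquad X(r)g_2(r)=-g_2(r).$$

*Step 2: a scalar function with two zeros.* Define the analytic function

$$\chi(z)=\frac12\,(1,\ 1)\,G(z)^{-1}X(z)G(z)\begin{pmatrix}1+x(z)\\1-x(z)\end{pmatrix}.$$

The two eigenvector relations give $\chi(0)=1$ and $\chi(r)=-1$. Thus $x-\chi$ vanishes at both $0$ and $r$.

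*Step 3: a boundary inequality.* Fix $|z|=1$, and write $x(z)=\cosh u$ with $u=\mu+i\phi$. Let $N=(n_+,n_-)$. For $s\neq0$, put

$$\psi(s)=\frac12\,(1,\ s^{-1})\,N^{-1}X(z)N\begin{pmatrix}1\\ s\end{pmatrix}.$$

Lemma A.1(ii) says that $N^*N=\alpha\operatorname{diag}(1,e^{-2\sigma})$ for some $\alpha>0$. When $|s|=e^\sigma$, the vector $v=N(1,s)^\top$ therefore satisfies

$$v^*=\alpha\,(1,\ s^{-1})N^{-1},\qquad v^*v=2\alpha .$$

For such $s$, the value $\psi(s)=v^*X(z)v/v^*v$ lies in $\mathcal E_\tau$, and so in the interior of $\mathcal E_\sigma$. The point $(s+s^{-1})/2$ lies on the boundary of $\mathcal E_\sigma$, with outward normal $(s-s^{-1})/2$. By convexity,

$$\operatorname{Re}\frac{(s+s^{-1})/2-\psi(s)}{(s-s^{-1})/2}>0\tag{11}$$

for $|s|=e^\sigma$. The fraction is analytic in $|s|>1$, including at infinity. By the minimum principle, (11) holds for all $|s|\ge e^\sigma$. Because $\sigma\le\mu$, it holds at $s=e^u$.

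At this point, direct calculation gives

$$N\begin{pmatrix}1\\ e^u\end{pmatrix}=e^{u/2}\,G\begin{pmatrix}1+\cosh u\\1-\cosh u\end{pmatrix},\qquad (1,\ e^{-u})N^{-1}=e^{-u/2}(1,\ 1)G^{-1}.$$

Hence $\psi(e^u)=\chi(z)$, and (11) becomes

$$\operatorname{Re}\frac{x(z)-\chi(z)}{\sinh u}>0 .$$

*Step 4: counting zeros.* As $z$ goes once counterclockwise around the circle, $\phi$ increases by $2\pi$, and $\sinh(\mu+i\phi)$ winds once around zero. By Step 3, so does $x-\chi$. The argument principle then gives $x-\chi$ exactly one zero in the disc, which contradicts Step 2. □

### A.4 Proof of Theorem 1

Put $\Theta_\rho=\Theta(\min\{\tau,\mu\})$. We split vectors as $v=(v_1,v_2)$, with blocks of sizes $d_1$ and $d_2$.

**Lemma A.2.** *If $Q\in\mathcal Q_\rho$, $|z_0|\le r$ and $Q_2(z_0)\eta=0$ with $\eta\in\mathbb C^d$, then $\|\eta_2\|\le\sin\Theta_\rho\,\|\eta\|$.*

*Proof.* There is nothing to prove if $\tau\ge\mu$. The case $\rho=0$ follows by letting $\rho\downarrow0$. So let $0<\tau<\mu$, and put

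$$X=Q^{-1}\operatorname{diag}(-I_{d_1},I_{d_2})\,Q .$$

At almost every point of the circle, a unit vector $w$ can be written as $w=w'+w''$, with $w'$ in the range of $Q_1^*$ and $w''$ in the range of $Q_2^*$. Then $X^*w=w''-w'$. Put $a=\|w'\|^2$, $b=\|w''\|^2$ and $c=w'^*w''$. We have

$$a+b+2\operatorname{Re}c=1,\qquad |c|^2\le\rho^2ab,\qquad w^*X^*w=b-a+2i\operatorname{Im}c,$$

where the inequality is the coherence bound. With $e=2\operatorname{Re}c$, it follows that $(b-a)^2\le(1-e)^2-4|c|^2/\rho^2$. Therefore

$$\frac{(b-a)^2}{\cosh^2\tau}+\frac{4(\operatorname{Im}c)^2}{\sinh^2\tau}\le(1-\rho^2)\left\{(1-e)^2-\frac{e^2}{\rho^2}\right\}\le1 .$$

The last step maximizes a quadratic in $e$. So the numerical range of $X$ lies in $\mathcal E_\tau$ almost everywhere on the circle. Since $X$ is bounded and analytic, the Poisson formula and convexity give the same inclusion inside the disc.

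Because $Q_{12}(0)=0$, every $\xi=(0,\xi_2)$ satisfies $X(0)\xi=\xi$. Also $X(z_0)\eta=-\eta$. Apply Theorem 2 to $z\mapsto X(zz_0/r)$, and maximize over unit vectors $\xi_2$. □

**Lemma A.3.** *Let $\mathcal N\subset\mathbb R^d$ be a subspace of dimension $d_1$ on which $\|v_2\|\le\sin\Theta_\rho\,\|v\|$. Then $\mathcal N=\ker Q_2(r)$ for some $Q\in\mathcal Q_\rho$.*

*Proof.* First let $d_1=d_2=1$, and let $\mathcal N$ be spanned by $(\cos\theta,\sin\theta)$ with $0<\theta\le\Theta_\rho$. Choose $\sigma\le\min\{\tau,\mu\}$ with $\Theta(\sigma)=\theta$.

By Lemma A.1(i), some real orthogonal matrix $O$ takes $g_1(0)$ to a multiple of $(0,1)^\top$ and $g_2(r)$ into $\mathcal N$. Set

$$Q=\{O\,(g_2,g_1)\}^{-1}.$$

Then $Q_{12}(0)=0$ and $\ker Q_2(r)=\mathcal N$. The matrix $QQ^*$ is the inverse of the Gram matrix of $(g_2,g_1)$. Inverting a $2\times2$ positive definite matrix preserves its absolute correlation. So $\operatorname{coh}(QQ^*)=\tanh\sigma\le\rho$ by Lemma A.1(iii).

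In general, take an orthonormal basis of $\mathcal N$ that diagonalizes the form $\|v_2\|^2$. It also diagonalizes $\|v_1\|^2$. It can therefore be written as

$$(\cos\theta_j\,a_j,\ \sin\theta_j\,b_j)\quad(j\le k),\qquad (a_j,0)\quad(k<j\le d_1).$$

Here the $a_j$ form an orthonormal basis of $\mathbb R^{d_1}$, the $b_j$ are orthonormal in $\mathbb R^{d_2}$, and $0<\theta_j\le\Theta_\rho$. Use the preceding construction on each plane spanned by $(a_j,0)$ and $(0,b_j)$, and the identity on their orthogonal complement. This direct sum has $Q_{12}(0)=0$ and the required kernel. Its coherence is the largest coherence of its summands. □

*Proof of Theorem 1.* For a real matrix $B$, let

$$\mathcal N_B=\{\Pi(r)(x,Bx):x\in\mathbb R^{d_1}\}.$$

The model $W=Q\Pi$ has $W_{22}(r)$ nonsingular and $B(r)=B$ exactly when $\ker W_2(r)$ is the graph of $B$. Equivalently, $\ker Q_2(r)=\mathcal N_B$.

By Lemmas 1, A.2 and A.3, such a compatible model exists exactly when $\|v_2\|\le\sin\Theta_\rho\|v\|$ on $\mathcal N_B$. If $\tau<\mu$, this says $\|v_2\|\le\Lambda\|v_1\|$, which is (3). If $\tau\ge\mu$, it is no restriction. This proves (a) and (b).

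For (c), suppose that $W_{22}(z_0)y=0$ with $|z_0|\le r$. Lemma A.2, applied to $\eta=\Pi(z_0)(0,y)$, gives $\|\Pi_{22}(z_0)y\|\le\Lambda\|\Pi_{12}(z_0)y\|$. By hypothesis, $y=0$. Thus $B(z)$ is analytic on a neighborhood of $|z|\le r$. □

### A.5 Proof of Corollaries 1 and 2

*Proof of Corollary 1.* Let $\tau<\mu$. Taking $x=m$ in (3) shows that every compatible indirect effect satisfies the inequality in (4).

Conversely, let $y$ satisfy that inequality, and put $w=\Pi(r)(m,y)$. Then $w_1\ne0$. The graph $\mathcal N$ of the matrix $w_2w_1^\top/\|w_1\|^2$ contains $w$, and $\|v_2\|\le\Lambda\|v_1\|$ on it. Let $\mathcal K=\Pi(r)(\{0\}\times\mathbb R^{d_2})$. If $\mathcal N\cap\mathcal K=\{0\}$, then $\mathcal N=\mathcal N_B$ for a matrix $B$ that satisfies (3) and $Bm=y$.

The positive definiteness in (a) forces this trivial intersection, which proves (a).

Without positive definiteness, suppose that the inequality is strict. Since $m\ne0$, we have $w\notin\mathcal K$. Among the $d_1$-dimensional subspaces containing $w$, those complementary to $\mathcal K$ are therefore dense. A small perturbation of $\mathcal N$ preserves the strict bound, so $y$ is again attained.

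Now take $y=0$. It is excluded when $\Theta_\rho<\varphi$ and attained when $\Theta_\rho>\varphi$. By Theorem 1(b), it is also attained when $\Theta_\rho=\pi/2$. The threshold thus solves $\Theta(\tau)=\varphi$. Inverting (9) gives (5). □

For invertible $2\times2$ filters, we will use the identity

$$\frac1{1-\operatorname{coh}(QQ^*)^2}=\sup_{|z|<1}\left\|\frac{Q_1(z)\otimes Q_2(z)}{\det Q(z)}\right\|^2 .\tag{12}$$

It follows from $|\det Q|^2=\|Q_1\|^2\|Q_2\|^2-|Q_1Q_2^*|^2$ and the maximum principle for bounded analytic vector functions.

*Proof of Corollary 2.* Part (a) follows from $\operatorname{sc}(y;r')=y+O(y^3)$ and $K(r)=\log(4/r')+o(1)$ as $r\to1$.

The first claim of (b) is Theorem 1(b). For the second, $K(r')=\pi/2+O(r'^2)$ gives $\pi^2/\{2\mu(r)\}=\log\{8/(1-r)\}+o(1)$. It remains to use $1/\tau-1/\rho\to0$.

For (c), choose $r$ with $\mu(r)\le\tau$. Lemma A.3 gives $Q$ for which $\ker Q_2(r)$ is the image under $\Pi(1)$ of the graph of any prescribed $B$. Applying (12) to each summand of $Q$ shows that $z\mapsto Q(rz)$ is in $\mathcal Q_\rho$. Then $W(z)=Q(rz)\Pi(z)$ has $B(1)=B$. □

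### A.6 Proof of Theorem 3

The form (6) is familiar from the linear $L^\infty$ moment problem (Krein and Nudel'man, 1977). Our constraints are nonlinear in $\gamma$, and we must show that the same form persists.

*Proof.* Every model in (6) is compatible by Lemma 1. For the converse, let $Q\in\mathcal Q_\rho$ and $\Delta=-Q_{21}/Q_{22}$. Then

$$B=\frac{\Delta\Pi_{11}-\Pi_{21}}{\Pi_{22}-\Delta\Pi_{12}},$$

and the denominator is nonzero at $z=0$. So it suffices to reproduce the Taylor coefficients $(\Delta_0,\dots,\Delta_h)$ with a function of the form (6).

*Step 1: a least confounded model exists.* The norms of the rows of $Q$ on the circle are moduli of invertible scalar filters. Divide each row by its filter, and choose the row signs so that $Q(0)$ has positive diagonal. This changes neither $\Delta$ nor the coherence, and it turns $Q$ into some $Q_\gamma$ with $\|\gamma\|_\infty\le\rho$.

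These normalized filters satisfy $\|Q\|^2\le2$ and $\|Q^{-1}\|^2\le(1-\rho)^{-1}$. Among those with the prescribed coefficients, take a sequence whose coherences tend to their infimum $\delta$. By Montel's theorem, a subsequence converges locally uniformly to an invertible filter. The limit has $Q_{12}(0)=0$ and the prescribed coefficients, and by (12) its coherence is at most $\delta$. Normalizing it gives a minimizer $Q=Q_\gamma$ with $\|\gamma\|_\infty=\delta$.

If $\delta=0$ we are done. Assume $\delta>0$.

*Step 2: smoothness.* Consider the real Banach space of bounded Hermitian functions $\Gamma$ on the circle with $\Gamma(\bar z)=\overline{\Gamma(z)}$. For uniformly positive $\Gamma$, let $\Psi(\Gamma)\in\mathbb R^{h+1}$ be the coefficients $(\Delta_0,\dots,\Delta_h)$ of its canonical factor $Q$.

Let $P_+$ be the orthogonal projection of $L^2$ onto the Hardy space $H^2$. On row vectors in $H^2$, the operator $\mathcal T_\Gamma f=P_+(f\Gamma)$ is positive and invertible. Row by row,

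$$\mathcal T_\Gamma^{-1}I=\{Q(0)^\top\}^{-1}Q^{-1},$$

as one checks by applying $\mathcal T_\Gamma$. The constant term on the right is $\{Q(0)Q(0)^\top\}^{-1}$, which gives $Q(0)$ by Cholesky factorization.

Thus $\Psi$ is a smooth function of finitely many numbers $\langle\mathcal T_\Gamma^{-1}e_i,z^je_k\rangle$, where $e_1,e_2$ are the coordinate rows. Each of these is smooth in $\Gamma$. Its derivative in the direction $\dot\Gamma$ is

$$-\big\langle(\mathcal T_\Gamma^{-1}e_i)\dot\Gamma,\ \mathcal T_\Gamma^{-1}(z^je_k)\big\rangle ,$$

which is an integral of $\dot\Gamma$ against an integrable kernel.

*Step 3: a Lagrange multiplier.* Now put $\Gamma=\Gamma_\gamma$. We claim that zero is not an interior point of the convex set

$$\{\Psi'(\Gamma)[\Gamma_{\gamma'}-\Gamma]:\ \|\gamma'\|_\infty<\delta\}.$$

Otherwise, choose $h+2$ functions $\gamma'$ whose images form a simplex with zero in its interior. Let $\gamma_a$ be their convex combination with weights $a$. The map

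$$(\epsilon,a)\mapsto\epsilon^{-1}\big[\Psi\{\Gamma+\epsilon(\Gamma_{\gamma_a}-\Gamma)\}-\Psi(\Gamma)\big]$$

extends smoothly to $\epsilon=0$, where it is an affine bijection of simplices. By the implicit function theorem, it has a zero for each small $\epsilon>0$. Since $\|(1-\epsilon)\gamma+\epsilon\gamma_a\|_\infty<\delta$, this contradicts minimality.

Hence there is $\lambda\ne0$ such that $\ell=\lambda^\top\Psi'(\Gamma)$ satisfies $\ell(\Gamma_{\gamma'}-\Gamma)\le0$ whenever $\|\gamma'\|_\infty\le\delta$. By Step 2,

$$\ell(\dot\Gamma)=\int\operatorname{tr}(\Omega\dot\Gamma)$$

for an integrable kernel $\Omega$, where the integral is over the circle. After symmetrizing, $\Omega$ is Hermitian and $\Omega(\bar z)=\overline{\Omega(z)}$.

Put $\kappa=\Omega_{21}$. Then $\gamma$ maximizes $\operatorname{Re}\int\bar\kappa\gamma'$ over $\|\gamma'\|_\infty\le\delta$. Therefore

$$\gamma|\kappa|=\delta\kappa\quad\text{almost everywhere}.\tag{13}$$

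*Step 4: the multiplier is a polynomial.* Let $H$ be a real polynomial matrix with $H_{12}(0)=0$. For small $\epsilon$, the filter $(I+\epsilon H)Q$ is a canonical factor. Along this curve,

$$\dot\Gamma=H\Gamma+\Gamma H^*,\qquad \dot\Delta=-H_{21}\det Q/Q_{22}^2 .$$

With $\Xi=\Gamma\Omega$, whose Fourier coefficients are real, this gives

$$2\int\operatorname{tr}(\Xi H)=\sum_{j=0}^h\lambda_j\dot\Delta_j .\tag{14}$$

The right side depends only on the coefficients of $H_{21}$ up to order $h$. It is not identically zero, because $\lambda\ne0$ and $\det Q(0)\neq0$.

Taking $H$ diagonal shows that $\int\Xi_{11}z^j=\int\Xi_{22}z^j=0$ for all $j\ge0$. By (13), $\Xi_{kk}=\Omega_{kk}+\delta|\kappa|$ is real valued. All its Fourier coefficients therefore vanish, and $\Omega_{11}=\Omega_{22}=-\delta|\kappa|$. Using (13) again,

$$\Xi_{21}=\gamma\Omega_{11}+\kappa=(1-\delta^2)\kappa,\qquad \Xi_{12}=(1-\delta^2)\bar\kappa .$$

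In (14), now take $H_{12}=z^j$ with $j\ge1$ as the only nonzero entry. This shows that $\kappa$ has no Fourier coefficients of negative index. Taking $H_{21}=z^j$ with $j>h$ shows that it has none of index above $h$. So $\kappa$ is a real polynomial of degree at most $h$. It is nonzero, since otherwise $\Xi=0$ and (14) would vanish identically. Equation (13) is now (6) with $p=\kappa$. □

### A.7 Proof of Theorem 4

*Proof.* Delay the group $+$ by one step. That is, put $J(z)=\operatorname{diag}(I_-,I_0,zI_+)$ and

$$\tilde Y=J(L)Y,\qquad \tilde E=J(L)E,\qquad \tilde W=JWJ^{-1},\qquad \tilde\Pi=J\Pi J^{-1}.$$

Conjugation divides the blocks $(-,+)$ and $(0,+)$ by $z$, multiplies the blocks $(+,-)$ and $(+,0)$ by $z$, and preserves the determinant. It is therefore a bijection between two classes of invertible filters: those block lower triangular at zero in the order $(-,0,+)$, and those block lower triangular at zero in the order $(+,-,0)$.

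In the new order, $\tilde\Pi$ is the inverse canonical factor of the density of $J(L)V$. The coherence between the target error and the remaining errors is unchanged.

Apply Theorem 1 with $(+,-)$ as the first block and $0$ as the second. That theorem does not require the extra zero block $\tilde W_{+-}(0)=0$. We can always obtain it by multiplying the first block row by the inverse of its diagonal block at zero. This changes neither the target equation nor the coherence.

Finally, $\ker\tilde W_0(r)=J(r)\ker W_0(r)$ and $\tilde\Pi(r)J(r)y=J(r)\Pi(r)y$. Substituting these in Theorem 1(a) and (b) gives both assertions. □
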